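# Self-calibrating block orthogonal matching pursuit for semi-random streams under an unknown matrix perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the completely perturbed model the decoder knows the sensing matrix only up to an error $E$, and weak blocks cannot be detected from one measurement vector. We show that this limit can be removed when the same device measures many signals, without any training signal. We assume that the known matrix has the block-restricted isometry property of order $O(K)$ with a constant $\delta<1$, and that the restricted norm of $E$ is at most a small constant. The block $K$-sparse signals may be chosen adaptively, with arbitrary block magnitudes, subject to two conditions: the directions of the blocks are random, and no block is active with conditional probability above a small constant. All these constants depend only on $\delta$.

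We give a polynomial-time online algorithm, based on block orthogonal matching pursuit, which either decodes a signal or rejects it. Suppose that there is no additive noise, the signals have norm at most $1$, and their nonzero blocks have norm at least $\mu$. Then, with high probability, every decoded support is exact, and the number of rejections among $T$ signals is at most a polynomial in the dimension times $\log^2(2T/\mu)$. We also treat additive noise, prove exact calibration from one finite batch under overlap and energy conditions, and give lower bounds.

**Keywords:** Compressed sensing, block sparsity, perturbation of measurement matrix, blind calibration, online learning, block orthogonal matching pursuit

**MSC 2010:** 94A12, 47A55, 68W27

## 1 Introduction

Compressed sensing recovers a sparse vector $x\in\mathbb C^m$ from $\hat y=Ax+v$, where $A\in\mathbb C^{n\times m}$, $n\le m$, and $v$ is noise. In the completely perturbed model of Herman and Strohmer [10], the decoder is given $\hat A=A+E$ instead of $A$.

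We split $x$ into blocks $x[1],\dots,x[N]$ of sizes $d_1,\dots,d_N$, and we split the columns of matrices in the same way. The support of $x$ is the set of its nonzero blocks, and $x$ is block $K$-sparse if this set has at most $K$ elements. The matrix $\hat A$ has the block-restricted isometry property (BRIP) [6] of order $s$ with constant $\delta$ if
$$(1-\delta)\|x\|^2\le\|\hat Ax\|^2\le(1+\delta)\|x\|^2$$
for all block $s$-sparse $x$. Block orthogonal matching pursuit (BOMP) [5] repeatedly selects the block maximizing $\|\hat A[i]^*r\|$, where $r$ is the residual, and refits by least squares on all selected blocks.

For $E=0$, Wen et al. [17] found the sharp BRIP condition for recovery by BOMP in $K$ iterations. Ding, Chen and Gu [4] analyzed perturbed OMP. Liu, Zhang, Qiu, Li and Leng [14] proved exact support recovery by BOMP in the completely perturbed model. Their theorem has two restrictions. The relative perturbation must be less than $1/(2\sqrt{K+1})$, and every nonzero block must exceed the total noise, which contains the term $Ex$. A one percent error in the matrix therefore hides blocks that are a hundred times weaker than the signal, even when $v=0$.

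For a single measurement vector, a restriction of the second kind is unavoidable. However, $E$ belongs to the device and stays the same from one use to the next. We therefore consider
$$\hat y_t=Ax_t+v_t,\qquad t=1,\dots,T,\tag{1.1}$$
and ask how many of these signals one fixed perturbation can spoil. The decoder receives no training signals and no feedback.

Work on blind calibration mostly concerns unknown sensor gains [8, 13], for which an online method is studied in [7]. Krzakala, Mézard and Zdeborová [11] analyzed a full Gaussian perturbation by the non-rigorous replica method. The closest rigorous results concern local dictionary learning from independent, identically distributed samples, with blocks of size one.

- Agarwal et al. [1] need an initial error $O(K^{-2})$ and sparsity $O(n^{1/6})$.
- Arora et al. [2] allow an inverse logarithmic initial error and sparsity up to about $\sqrt n$, with coefficients bounded away from zero.
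- Ruetz and Schnass [16] reach nearly linear sparsity and non-uniform supports. Their conditions tighten in proportion to the ratio of the smallest to the largest coefficient, and they limit the attainable accuracy.

Awasthi and Vijayaraghavan [3] allow samples with arbitrary supports, mixed with samples with random supports, and their coefficient values are random.

Our results hold under a BRIP of order $O(K)$, for perturbations of small constant size, and for blocks with random directions. Firstly, for streams in which no block is predictably active, we give an online decoder whose number of failures in the noiseless case is polynomial in the dimension and polylogarithmic in $T$ and in the dynamic range. The decoder flags its own failures. The stream need not be stationary and need not determine $A$. Secondly, we show that one finite noiseless batch determines the block subspaces of $A$ exactly and efficiently, if the blocks overlap little and each carries enough energy. Thirdly, we show that memory is necessary and that the activity condition cannot simply be dropped.

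The main difficulty is that a weak block cannot be told by its size from the leakage that $E$ produces out of strong blocks. We separate the two by co-occurrence: leakage from block $i$ into block $j$ appears whenever $i$ is active. A convex program limits such co-occurrence, and a hypercontractive estimate shows that this limit exposes the leakage, with no logarithmic loss. The residual estimate for BOMP is the standard one from the analysis of OMP with extra iterations [18]. Penalties of the form $\|q\|^2/\omega$ are standard in structured sparsity. Deciding between prediction and rejection by a certified uncertainty follows the "knows what it knows" model [12].

Section 2 contains the notation, the algorithms and the lemmas. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Notations and preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $d=\max_i d_i$. For a set $J$ of blocks, $E[J]$ is the corresponding submatrix, and $x_J$ is $x$ with all blocks outside $J$ set to zero. Let $\|E\|^{(k)}=\max_{|J|\le k}\|E[J]\|$. For positive weights $\eta=(\eta_i)$, put
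$$|x|_\eta^2=\sum_i\eta_i^2\|x[i]\|^2 .$$

Fix $\delta\in(0,1)$ and $1\le K\le N$. The letter $C$ denotes constants that depend only on $\delta$ and may change from line to line. We fix $\alpha\in(0,2^{-12}]$ sufficiently small in terms of these constants, and put $\epsilon=\alpha^2$ and $c=\alpha^5$. Our standing assumption is
$$\hat A\text{ has the BRIP of order }s=\lceil K/c\rceil\text{ with constant }\delta,\qquad \|E\|^{(K)}\le c.\tag{2.1}$$
It implies
$$\sum_j\omega_j\|\hat A[j]^*u\|^2\le2\|u\|^2\quad\text{if }\omega\in[0,1]^N\text{ and }\sum_j\omega_j\le s,\tag{2.2}$$
because such an $\omega$ is a convex combination of indicators of sets with at most $s$ elements.

**Definition 2.1.** A *stream* is a sequence $(x_t,v_t)_{t\le T}$, adapted to a filtration $(\mathcal F_t)$, in which $x_t$ is block $K$-sparse, $\|x_t\|\le1$ and $\|v_t\|\le\nu$. Let $S_t$ be the support of $x_t$.

The stream is *isotropic* if, given $\mathcal F_{t-1}$, the law of $x_t$ is unchanged when any one block is multiplied by a real orthogonal matrix. It is *$\theta$-sporadic* if, for all $t$ and $j$,
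$$\Pr\big(j\in S_t\ \big|\ \mathcal F_{t-1},\,(x_t[i])_{i\ne j}\big)\le\theta .$$

For blocks of size one, isotropy means only that the signs are random.

The first lemma fixes a basis inside each block. Here $\dagger$ denotes the pseudoinverse.

**Lemma 2.2.** Let $G$ be block diagonal with blocks $G_i=\hat A[i]^\dagger A[i]$. Then $\|G-I\|\le C\|E\|^{(K)}$ and $\|G\|,\|G^{-1}\|\le2$. The matrix $D=AG^{-1}-\hat A$ satisfies $\|D\|^{(2K)}\le\epsilon/2$ and $\hat A[i]^*D[i]=0$ for all $i$.

Thus $Ax=(\hat A+D)Gx$, and $Gx$ has the same support as $x$. The algorithms estimate $D$ and $Gx_t$.

We define $\operatorname{Ref}(y,z)$ as follows. Run $\lceil K/\alpha\rceil$ iterations of BOMP with the matrix $\hat A$ on the vector $y-\hat Az$, add the result to $z$, and keep the $K$ largest blocks.

**Lemma 2.3.** If $x$ and $z$ are block $K$-sparse, then
$$\|\operatorname{Ref}(\hat Ax+e,z)-x\|\le\tfrac14\|z-x\|+C\|e\| .$$

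Given an accuracy $\rho\in(0,1]$ and a failure probability $\zeta\in(0,1)$, put
$$L=\ln\frac{4mT}{\rho\zeta},\qquad P=\alpha^{-3}KnmL+\frac{T\nu^2}{\rho^2},\qquad M=\lceil\alpha^{-5}NKdP\rceil .$$

Suppose that we have data $y_t$, estimates $z_t$ with supports $J_t$, a matrix $F$ and weights $\eta$. Consider the following program in the variables $B\in\mathbb C^{n\times m}$, $q_t\in\mathbb C^m$, $\omega_{tj}\in[0,1]$ and $\gamma_i\ge0$:
$$\min\ \sum_t\|y_t-\hat Aq_t-Bz_t\|^2+\alpha^2\Big(\sum_t\|q_t-z_t\|^2+\sum_{t,j}(\omega_{tj}^{-1}-1)\|q_t[j]\|^2+\sum_i\gamma_i\Big)\tag{2.3}$$
subject to
$$\hat A[i]^*B[i]=0,\qquad\|B[i]-F[i]\|\le\eta_i,\qquad\|B[J_t]\|\le\epsilon,\qquad\sum_j\omega_{tj}\le K$$
for all $i$ and $t$, and to the co-occurrence constraints
$$\sum_t\omega_{tj}\|z_t[i]\|^2\le\alpha^4\sum_t\|z_t[i]\|^2+\frac{\epsilon^2}{\eta_i^2}\gamma_i\qquad(i\ne j).\tag{2.4}$$
If $\omega_{tj}=0$, we require $q_t[j]=0$ and read the corresponding term as zero. The program is convex, since for each block
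$$\|q-z\|^2+(\omega^{-1}-1)\|q\|^2=\|q\|^2/\omega-2\operatorname{Re}\langle q,z\rangle+\|z\|^2 .$$

**Algorithm 1 (calibration).** The input is $(y_t)$, $F$, $\eta$ and an integer $\ell$. Start from $z_t=0$ and repeat the following steps $\ell$ times.

1. Find a feasible point of (2.3) whose value is within $1$ of the minimum.
2. Replace every $z_t$ by $\operatorname{Ref}(y_t-Bz_t,z_t)$.

Return the last $B$ and the last $(z_t)$.

**Algorithm 2 (self-calibrating BOMP).** Let $\ell=2+\lceil\log_2(\sqrt T/\rho)\rceil$. Start with $F=0$, all $\eta_i=\epsilon$, and an empty buffer. In round $t$, do the following.

1. Start from $z_t=0$, and replace $z_t$ by $\operatorname{Ref}(\hat y_t-Fz_t,z_t)$ a total of $\ell$ times.
2. If $|z_t|_\eta\le\rho$, *accept* and output $z_t$. Otherwise *reject*.
3. In both cases, add $\hat y_t/\max(\rho,|z_t|_\eta)$ to the buffer.
4. If the buffer contains $M$ rejected rounds, run Algorithm 1 on the whole buffer, obtaining $B$ and $(z'_\tau)$. Choose $i$ maximizing $\eta_i^2\sum_\tau\|z'_\tau[i]\|^2$. Set $F[i]=B[i]$, halve $\eta_i$, and empty the buffer.

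All choices are made by fixed rules. If a program is infeasible, no update is made.

For a matrix $\Xi$ with $m$ columns, define
$$V(\Xi,x)=\sum_i\frac{\|\Xi[i]\|_F^2}{d_i}\|x[i]\|^2,\qquad V_j(\Xi,x)=V(\hat A[j]^*\Xi,x),$$
$$\Phi(\Xi,x)=\max\Big\{\sum_j\omega_j\big(\|\hat A[j]^*\Xi x\|^2-\alpha^{-2}V_j(\Xi,x)\big):\ \omega\in[0,1]^N,\ \sum_j\omega_j\le2K\Big\}.$$
The next lemma controls the leakage into any $2K$ blocks, even if these blocks are selected after $x$ has been seen.

**Lemma 2.4.** Let $p\in\mathbb C^m$ and $x[i]=Q_ip[i]$, where the $Q_i$ are independent Haar orthogonal matrices. Then
$$\mathbb E\|\Xi x\|^2=V(\Xi,p),\qquad \mathbb E\,\Phi(\Xi,x)\le234\,\alpha^2V(\Xi,p).$$

**Definition 2.5.** For a finite family $(x_t)$ of block $K$-sparse vectors with supports $S_t$, put
$$\sigma_i^2=\sum_t\|x_t[i]\|^2,\qquad b(\Xi)^2=\sum_tV(\Xi,x_t)=\sum_i\frac{\sigma_i^2}{d_i}\|\Xi[i]\|_F^2 .$$
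Let $C_*=10^4$. The family is *regular for $\eta$* if the following hold for every $\Xi\in\mathbb C^{n\times m}$ with $\|\Xi[i]\|\le\eta_i$ for all $i$.

- **(R1)** $b(\Xi)^2\le C_*\sum_t\|\Xi x_t\|^2+P$.
- **(R2)** $\sum_t\Phi(\Xi,x_t)\le C_*\alpha^2b(\Xi)^2+P$.
- **(R3)** If $|J_t|\le K$ and $\|\Xi[J_t]\|\le\epsilon$ for all $t$, then $\sum_t\|\Xi(x_t)_{J_t^c}\|^2\le C_*\epsilon^2\sum_t\|(x_t)_{J_t^c}\|^2+P$.
- **(R4)** $\sum_{t:\,j\in S_t}\|x_t[i]\|^2\le64c\,\sigma_i^2+P/(N\eta_i^2)$ for all $i\ne j$.

**Lemma 2.6.** Let the stream be isotropic, let $0\le t_0<t_1\le T$, and let $\eta\in(0,\epsilon]^N$ be $\mathcal F_{t_0}$-measurable. Let $\pi_t>0$ be a function of $\eta$ and the block norms of $x_t$, with $\pi_t\ge|x_t|_\eta$. With probability at least $1-\zeta/(mT^2)$, every family
$$(\kappa_tx_t/\pi_t)_{t_0<t\le t_1},\qquad \kappa_t\in[1/2,2],$$
satisfies (R1)–(R3). If the stream is also $c$-sporadic and $\pi_t=\max(\rho,|x_t|_\eta)$, the same statement holds with (R4) included.

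**Lemma 2.7.** Let $y_t=Ax_t+v_t$, where $(x_t)$ is regular for $\eta$ and $\sum_t\|v_t\|^2\le P$. Suppose that $\|D[i]-F[i]\|\le\eta_i\le\epsilon$ for all $i$, and that $2^{\ell-2}\ge(\sum_t\|x_t\|^2)^{1/2}$. Then all programs in Algorithm 1 are feasible, and its output satisfies
$$\sum_t\|z_t-Gx_t\|^2\le\frac P{\epsilon^2},\qquad \sigma_i\|D[i]-B[i]\|\le\frac{2\sqrt{dP}}\epsilon\quad\text{for all }i.$$

The lemmas are proved in Appendix A.

## 3 Main theoretical results

The theorems are proved in Appendix B. The constant $C_0$ depends only on $\delta$, partly through $\alpha$.

**Theorem 3.1.** Assume (2.1). Let the stream be isotropic and $c$-sporadic, and let $\nu\le\rho$. With probability at least $1-\zeta$, Algorithm 2 has all of the following properties.

(i) In every accepted round, $\|z_t-Gx_t\|\le C_0\rho$. If the nonzero blocks of that signal have norm greater than $4C_0\rho$, then
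$$S_t=\{i:\|z_t[i]\|>C_0\rho\}.$$

(ii) The number of rejected rounds is at most
$$C_0N^2KdL\Big(KnmL+\frac{T\nu^2}{\rho^2}\Big).\tag{3.1}$$

(iii) If round $t$ is accepted and $i\in S_t$, then from that round on
$$\|\hat A[i]+F[i]-A[i]G_i^{-1}\|\le2\rho/\|x_t[i]\| .$$

(iv) The number of arithmetic operations is polynomial in $m$, $T$ and $L$.

**Remark 3.2.** Let $\nu=0$, let all nonzero blocks have norm at least $\mu$, and take $\rho=\mu/(5C_0)$. Then no wrong support is reported, and all but
$$O\Big(N^2K^2dnm\,\ln^2\frac{2mT}{\mu\zeta}\Big)$$
supports are found exactly, each in its own round. The admissible perturbation depends neither on $K$ nor on $\mu$. In [14] it must be $O(K^{-1/2})$ and $O(\mu/\|x\|)$, although that result holds for each individual signal without randomness.

Part (i) also gives $\|z_t[i]-x_t[i]\|\le C\|E\|^{(K)}\|x_t[i]\|+C_0\rho$. Each block is therefore recovered with a small error relative to its own size. Some ambiguity such as $G$ must remain, since a block of $A$ can be rescaled against the signals without changing the data.

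The second theorem concerns a stored batch. Here sporadicity is replaced by a pairwise condition on the realized signals. Take $\rho=1$ and $\nu=0$ in the definitions of $L$ and $P$. Let $F_0=0$ and $\eta^{(k)}=2^{-k}\epsilon$. Let $F_{k+1}$ and $(z_t^{(k)})$ be the output of Algorithm 1 for the data $\hat y_t/\eta^{(k)}$, the matrix $F_k$, all weights equal to $\eta^{(k)}$, and $\ell=2+\lceil\log_2(\sqrt T/\eta^{(k)})\rceil$.

**Theorem 3.3.** Assume (2.1), and let the stream be isotropic and noiseless. With probability at least $1-\zeta$, the following implication holds. If
$$\sum_{t:\,j\in S_t}\|x_t[i]\|^2\le c\sum_t\|x_t[i]\|^2,\qquad\sum_t\|x_t[i]\|^2\ge C_0K^2dnmL\tag{3.2}$$
for all $i$ and all $j\ne i$, then for all $i$, $t$ and $k\ge0$,
$$\|\hat A[i]+F_k[i]-A[i]G_i^{-1}\|\le2^{-k},\qquad\|\eta^{(k)}z_t^{(k)}-Gx_t\|\le2^{-k}\sqrt P .$$

**Remark 3.4.** The same batch serves for every $k$, so there is no error floor. To our knowledge, earlier guarantees do not combine exact convergence with a constant radius, a restricted isometry assumption of order $O(K)$, and the absence of a lower bound on the nonzero magnitudes. Our results do not contain those of [1, 2, 16], which measure the initial error differently and analyze simpler algorithms. The papers [1, 2] also provide an initialization.

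In the last theorem, a decoder *fails* in round $t$ if it does not output $S_t$. Its running time is unrestricted.

**Theorem 3.5.** Let all $d_i=1$, $K=2$, $\nu=0$ and $\|\hat A\|^{(2)}\le\sqrt2$.

(i) Let $\theta,\mu\in(0,1/2]$. There is an isotropic $\theta$-sporadic stream, with nonzero entries of modulus at least $\mu$, that has the following property. For every online decoder there is an $E$ with $\|E\|^{(2)}\le3\mu$ for which the expected number of failures is at least $\frac{\theta^2}4\min(T,\lfloor N/2\rfloor)$. For a decoder that uses only $\hat y_t$ in round $t$, the bound is $\theta^2T/4$.

(ii) Let $k\ge1$ be an integer. For every decoder, even an offline one, there are an $E$ with $\|E\|^{(2)}\le2/k$ and an isotropic stream, with nonzero entries of modulus at least $1/(2k)$, for which the expected number of failures is at least $T/(2k)$.

**Remark 3.6.** By (i), no memoryless decoder can achieve Theorem 3.1, and the number of rejections must grow with $N$. By (ii), the theorem is false without sporadicity, however small the admissible perturbation is. We do not claim that the polynomial in (3.1) is optimal.

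## 4 Examples

We illustrate the assumptions analytically and report no numerical experiments.

**Matrices.** A normalized Gaussian matrix satisfies the BRIP in (2.1) with high probability once $n$ is a sufficiently large multiple of $K(d+\ln(eN/K))$; see [6]. This is the usual order of measurements for a known matrix. The perturbation may be any matrix with $\|E\|^{(K)}\le c$.

**An adaptive scheduler.** In each round, an adversary who knows $A$, $E$ and the whole past names any $K$ blocks, with any amplitudes of total energy at most $1$. Each named block is switched on independently with probability at most $c$ and receives a uniformly random direction. This stream is isotropic and $c$-sporadic. The adversary may hide a block for a long time, or use it with amplitude $2^{-m}$ and later with amplitude $1/2$. With $\mu=2^{-m}$, $T\le2^m$, $\nu=0$ and fixed $\zeta$, only polynomially many signals in $m$ are rejected.

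**Bernoulli–Gaussian signals.** Let each block be active independently with probability at most $c$, with independent Gaussian entries whose variance depends on the block and the round. Condition on having at most $K$ active blocks and norm at most $1$. This event depends only on the block norms and is preserved when a block is set to zero. Hence the stream remains isotropic and $c$-sporadic.

**Supports of fixed size.** Uniform supports of size exactly $K$ are not sporadic, because the other blocks reveal whether a given block is active. They are covered by Theorem 3.3. Let the signals be independent and isotropic, let $K\le cN/8$, and let the active block norms be independent and identically distributed in $[0,K^{-1/2}]$ with mean square $\kappa/K$. By Chernoff's bound, (3.2) holds with high probability once $T$ is a large multiple of $\kappa^{-1}NK^2dnmL$.

## 5 Conclusion

Under a BRIP of order $O(K)$, and for isotropic sporadic streams, a fixed perturbation of small constant size need not be treated as noise. In the noiseless case it costs a number of rejected signals that is polynomial in the dimension and polylogarithmic in the length and dynamic range of the stream.

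The constant $c$ is small, the polynomial in (3.1) is large, and the noisy bound is useful only when $\rho/\nu$ exceeds a polynomial in the dimension. It remains open to find the optimal number of rejections, and to decide whether every $\theta<1$ can be handled efficiently with a perturbation of constant size.

## A Appendix

**Proof of Lemma 2.2.** We have $G_i=I-\hat A[i]^\dagger E[i]$ and $\|\hat A[i]^\dagger\|\le(1-\delta)^{-1/2}$. This gives the bounds on $G$. Next,
$$D=(\hat A(I-G)-E)G^{-1},\qquad \|E\|^{(2K)}\le\sqrt2\|E\|^{(K)},$$
so $\|D\|^{(2K)}\le C\alpha^5\le\epsilon/2$. Finally, $\hat A[i]^*A[i]=\hat A[i]^*\hat A[i]G_i$, which gives $\hat A[i]^*D[i]=0$. ∎

**Proof of Lemma 2.3.** Put $w=x-z$. Let $w^k$ and $r^k$ be the estimate and residual after $k$ iterations of BOMP on $\hat Aw+e$. Then $g:=\hat A(w-w^k)=r^k-e$. If $\|r^k\|>\|e\|$, then
$$\operatorname{Re}\langle r^k,g\rangle=\tfrac12\big(\|r^k\|^2-\|e\|^2+\|g\|^2\big)\ge\|g\|\sqrt{\|r^k\|^2-\|e\|^2}.$$
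The residual is orthogonal to the selected blocks, and $w$ is block $2K$-sparse. So the left side is at most $\sqrt{2K}\,\|w-w^k\|\max_i\|\hat A[i]^*r^k\|$. Since $\|g\|\ge\sqrt{1-\delta}\,\|w-w^k\|$,
$$\max_i\|\hat A[i]^*r^k\|^2\ge\frac{1-\delta}{2K}\big(\|r^k\|^2-\|e\|^2\big).$$
The next iteration lowers $\|r^k\|^2$ by at least half of the left side. Hence $(\|r^k\|^2-\|e\|^2)_+$ contracts by the factor $1-(1-\delta)/(4K)$ in each iteration.

For $k=\lceil K/\alpha\rceil$ and $\lambda=\exp(-(1-\delta)/(8\alpha))$, we obtain $\|r^k\|\le\|e\|+\lambda(\sqrt2\|w\|+\|e\|)$. Therefore
$$\|w-w^k\|\le\frac{3\|e\|+\sqrt2\lambda\|w\|}{\sqrt{1-\delta}} .$$
Keeping the $K$ largest blocks of $z+w^k$ at most doubles the distance to $x$. The lemma follows for small $\alpha$. ∎

**Proof of Lemma 2.4.** The blocks of $x$ are independent and centered, and $\mathbb E\,x[i]x[i]^*=\|p[i]\|^2I/d_i$. This proves the first claim. Write $V=V(\Xi,p)$ and $V_j=V_j(\Xi,p)$.

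We first pass to Gaussian variables. Let $\Gamma_i$ be independent real standard Gaussian $d_i\times d_i$ matrices, with polar decompositions $\Gamma_i=Q_i|\Gamma_i|$. Then $Q_i$ is Haar distributed and independent of $|\Gamma_i|$, and $\mathbb E|\Gamma_i|=\lambda_iI$ for a scalar $\lambda_i$. We have
$$\mathbb E\operatorname{tr}|\Gamma_i|^2=d_i^2,\qquad \mathbb E\operatorname{tr}|\Gamma_i|^4=d_i^2(2d_i+1),$$
so Hölder's inequality gives $\lambda_i^2\ge d_i/3$. Put
$$u=\sum_i\lambda_i^{-1}\Xi[i]\Gamma_ip[i],\qquad\xi_j=\hat A[j]^*u .$$
Then $\mathbb E[u\mid(Q_i)]=\Xi x$, $\mathbb E\|u\|^2\le3V$ and $\mathbb E\|\xi_j\|^2\le3V_j$. By Jensen's inequality, it suffices to bound the expectation of
$$\Phi'=\max_\omega\sum_j\omega_j\big(\|\xi_j\|^2-\alpha^{-2}V_j\big).$$

Let $g_j=(\|\xi_j\|-\sqrt{2/s}\,\|u\|)_+$. By (2.2), fewer than $s$ of the $g_j$ are nonzero. A second use of (2.2) gives
$$\sum_jg_j^2\le2\|u\|^2.\tag{A.1}$$

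Let $(Ug)(\Gamma)=\mathbb E_{\Gamma'}\,g(\Gamma/\sqrt3+\sqrt{2/3}\,\Gamma')$, where $\Gamma'$ is an independent copy of $\Gamma=(\Gamma_i)$. Nelson's hypercontractive inequality [15] states that $\|Ug\|_{L^4}\le\|g\|_{L^2}$. Since $\xi_j$ is linear in $\Gamma$,
$$\|\xi_j\|/\sqrt3\le U\|\xi_j\|\le Ug_j+\sqrt{2/s}\;U\|u\| .$$
Consequently,
$$\Phi'\le\frac{24K}s(U\|u\|)^2+\sum_j\big(6(Ug_j)^2-\alpha^{-2}V_j\big)_+ .$$
The first term has expectation at most $72KV/s\le72\alpha^2V$. Terms with $V_j=0$ vanish. For the others, the inequality $(a-b)_+\le a^2/(4b)$ gives
$$\mathbb E\big(6(Ug_j)^2-\alpha^{-2}V_j\big)_+\le\frac{9\alpha^2(\mathbb Eg_j^2)^2}{V_j}\le27\alpha^2\,\mathbb Eg_j^2 .$$
By (A.1), their sum is at most $162\alpha^2V$. ∎

**Proof of Lemma 2.6.** Let $Y_t\in[0,R]$ be $\mathcal F_t$-measurable. Let $\bar Y_t=\mathbb E[Y_t\mid\mathcal G_t]$, where $\mathcal F_{t-1}\subset\mathcal G_t\subset\mathcal F_t$. Each of the inequalities
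$$\sum_tY_t\le2\sum_t\bar Y_t+R\tau,\qquad\sum_t\bar Y_t\le2\sum_tY_t+2R\tau\tag{A.2}$$
fails with probability at most $e^{-\tau}$. This follows from Markov's inequality for the exponential supermartingales given by $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

Condition on $\mathcal F_{t_0}$ and put $x_t^\circ=x_t/\pi_t$, so that $|x_t^\circ|_\eta\le1$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the block norms of $x_t$. Given $\mathcal G_t$, the law of $x_t^\circ$ is a mixture of the laws in Lemma 2.4, all with the same block norms.

Let $\mathcal B=\{\Xi:\|\Xi[i]\|\le\eta_i\text{ for all }i\}$. By the volume bound, there is a set $\mathcal N\subset\mathcal B$ with at most $(3KT)^{2nm}$ elements such that every $\Xi\in\mathcal B$ has a $\Xi_0\in\mathcal N$ with $\Xi-\Xi_0\in\mathcal B/(KT)$. For every set $J$ and every $\omega$ allowed in the definition of $\Phi$, the quantities
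$$\|\Xi(x_t^\circ)_J\|^2,\qquad V(\Xi,x_t^\circ),\qquad\sum_j\omega_j\|\hat A[j]^*\Xi x_t^\circ\|^2,\qquad\sum_j\omega_jV_j(\Xi,x_t^\circ)$$
are squares of seminorms in $\Xi$. They are at most $2K$ on $\mathcal B$, by Cauchy–Schwarz and (2.2). So each changes by at most $4/T$ when $\Xi$ is replaced by $\Xi_0$.

Fix $\Xi_0\in\mathcal N$. Among the sets $I$ with $\|\Xi_0[I]\|\le2\epsilon$, let $I_t$ minimize $\|(x_t^\circ)_{I^c}\|$, with ties broken by a fixed rule. This set is $\mathcal G_t$-measurable. Apply (A.2) with $R=2K$ and $\tau=6nmL$ to
$$\|\Xi_0x_t^\circ\|^2,\qquad\Phi(\Xi_0,x_t^\circ),\qquad\|\Xi_0(x_t^\circ)_{I_t^c}\|^2,$$
using the second inequality for the first sequence and the first inequality for the other two. By Lemma 2.4, their conditional means are equal to $V(\Xi_0,x_t^\circ)$, at most $234\alpha^2V(\Xi_0,x_t^\circ)$, and at most $\epsilon^2\|(x_t^\circ)_{I_t^c}\|^2$, respectively. The union bound over $\mathcal N$ costs at most $3e^{-4L}$.

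The first two bounds give (R1) and (R2) for $(x_t^\circ)$, with the constants $2$ and $468$.

For (R3), let $J_t$ be as stated there. Then $\|\Xi_0[J_t]\|\le2\epsilon$, so $\|(x_t^\circ)_{I_t^c}\|\le\|(x_t^\circ)_{J_t^c}\|$. The identity $x_{J^c}=x_{I^c}+x_{I\setminus J}-x_{J\setminus I}$ yields
$$\|\Xi_0(x_t^\circ)_{J_t^c}\|\le\|\Xi_0(x_t^\circ)_{I_t^c}\|+4\epsilon\|(x_t^\circ)_{J_t^c}\| .$$
The third bound now gives (R3) with the constant $36$.

In all three cases the additive term is at most $C(KnmL+\alpha^{-2})$. All summands are nonnegative and homogeneous of degree two in $x_t^\circ$. Hence the factors $\kappa_t$ multiply the constants by at most $16$ and the additive terms by at most $4$. This proves (R1)–(R3).

For (R4), let $Y_t=\eta_i^2\|x_t^\circ[i]\|^2\le1$ and $j\ne i$. Condition on $\mathcal F_{t-1}$ and on all blocks of $x_t$ except $j$. Then $Y_t$ is largest when $x_t[j]=0$, and this has conditional probability at least $1-c$. It follows that
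$$\mathbb E[Y_t1_{j\in S_t}\mid\mathcal F_{t-1}]\le c\,\mathbb E[Y_t\mid\mathcal F_{t-1}].$$
Two uses of (A.2), with $\mathcal G_t=\mathcal F_{t-1}$ and $\tau=6L$, give
$$\sum_tY_t1_{j\in S_t}\le4c\sum_tY_t+30L$$
for all pairs, except with probability $2e^{-4L}$. Since $120L\le P/N$, this implies (R4) for all $(\kappa_t)$. The total failure probability is at most $5e^{-4L}\le\zeta/(mT^2)$. ∎

**Proof of Lemma 2.7.** Consider one pass of Algorithm 1. Put
$$\bar x_t=Gx_t,\qquad h_t=z_t-\bar x_t,\qquad H_i=\sum_t\|h_t[i]\|^2,\qquad a^2=\sum_iH_i,\qquad\bar a=a+\sqrt P/\epsilon .$$
Then $\sqrt P\le\epsilon\bar a$. By Lemma 2.2,
$$\|z_t[i]\|^2\le8\|x_t[i]\|^2+2\|h_t[i]\|^2,\qquad\|x_t[i]\|^2\le8\|z_t[i]\|^2+8\|h_t[i]\|^2.\tag{A.3}$$

*Step 1: the true parameters have small cost.* Take
$$B=D,\qquad q_t=\bar x_t,\qquad\omega_{tj}=1_{j\in S_t},\qquad\gamma_i=3H_i+\frac{8P}{N\epsilon^2}.$$
By (A.3) and (R4),
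$$\sum_{t:\,j\in S_t}\|z_t[i]\|^2\le2^{12}c\Big(\sum_t\|z_t[i]\|^2+H_i\Big)+2H_i+\frac{8P}{N\eta_i^2}.$$
Since $2^{12}c\le\alpha^4$ and $\eta_i\le\epsilon$, the constraints (2.4) hold. The other constraints hold by Lemma 2.2 and the hypotheses. The residuals are $v_t-Dh_t$, so the value is at most $\epsilon^2\bar a^2+8\alpha^2\bar a^2$.

From now on, $(B,q,\omega,\gamma)$ is the point found by the algorithm. As $1\le P\le\alpha^2\bar a^2$, its value is at most $10\alpha^2\bar a^2$. Thus the residuals $r_t=y_t-\hat Aq_t-Bz_t$ satisfy $\sum_t\|r_t\|^2\le10\alpha^2\bar a^2$. Each of the three sums in the parentheses of (2.3) is at most $10\bar a^2$.

Put $\Xi=(D-B)G$. Then
$$\|\Xi[i]\|\le4\eta_i,\qquad\|\Xi[J_t]\|\le4\epsilon,\qquad\hat A[i]^*\Xi[i]=0 .$$
We apply (R1)–(R3) to $\Xi/4$. Write $b=b(\Xi)$ and $\beta^2=\sum_t\|\Xi x_t\|^2$.

*Step 2: the second-order term.* Since $z_t$ vanishes outside $J_t$,
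$$(D-B)h_t=(D-B)(h_t)_{J_t}-\Xi(x_t)_{J_t^c},\qquad\|(x_t)_{J_t^c}\|\le2\|h_t\| .$$
Also $\|(D-B)[J_t]\|\le2\epsilon$ and $\|Dh_t\|\le\epsilon\|h_t\|$. With (R3), we get
$$\sum_t\|Bh_t\|^2\le C\epsilon^2\bar a^2.\tag{A.4}$$
Let $g_t=q_t-\bar x_t$ and $e_t=r_t+Bh_t-v_t$. From $y_t=(\hat A+D)\bar x_t+v_t$ we obtain
$$\Xi x_t=\hat Ag_t+e_t,\qquad\sum_t\|e_t\|^2\le C\alpha^2\bar a^2.\tag{A.5}$$
Let $\omega'_{tj}=\max(\omega_{tj},1_{j\in S_t})$, so that $\sum_j\omega'_{tj}\le2K$. For $j\notin S_t$ we have $g_t[j]=q_t[j]$. Hence
$$\sum_{t,j}\frac{\|g_t[j]\|^2}{\omega'_{tj}}\le\sum_t\|g_t\|^2+\sum_{t,j}(\omega_{tj}^{-1}-1)\|q_t[j]\|^2\le C\bar a^2.\tag{A.6}$$

*Step 3: the weights $\omega'$ capture little leakage.* Let $w_{ji}=\sum_t\omega'_{tj}\|x_t[i]\|^2$. By (2.4), (A.3) and (R4), for $j\ne i$,
$$w_{ji}\le R_i:=C\Big(\alpha^4\sigma_i^2+H_i+\frac{\epsilon^2\gamma_i+P/N}{\eta_i^2}\Big).$$
Moreover, $\sum_jw_{ji}\le2K\sigma_i^2\le sR_i$. We apply (2.2), with the weights $w_{ji}/R_i$ for $j\ne i$, to each column of $\Xi[i]$. The term $j=i$ is zero because $\hat A[i]^*\Xi[i]=0$. Therefore
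$$\sum_{t,j}\omega'_{tj}V_j(\Xi,x_t)=\sum_i\sum_{j\ne i}\frac{w_{ji}}{d_i}\|\hat A[j]^*\Xi[i]\|_F^2\le2\sum_i\frac{R_i}{d_i}\|\Xi[i]\|_F^2\le C\alpha^4(b^2+\bar a^2).$$
The last step uses $\|\Xi[i]\|_F^2/d_i\le16\eta_i^2\le16\epsilon^2$ and $\epsilon^2=\alpha^4$. By (R2),
$$\sum_{t,j}\omega'_{tj}\|\hat A[j]^*\Xi x_t\|^2\le C\alpha^2(b^2+\bar a^2).\tag{A.7}$$

*Step 4: contraction.* Take the inner product of (A.5) with $\Xi x_t$ and sum over $t$. By Cauchy–Schwarz, (A.6) and (A.7),
$$\beta^2\le C\alpha\bar a(b+\bar a)+C\alpha\bar a\beta .$$
By (R1), $b\le C\beta+C\epsilon\bar a$. Thus $\beta^2\le C\alpha\bar a(\beta+\bar a)$, and so
$$\beta+b\le C\sqrt\alpha\,\bar a.\tag{A.8}$$
Now $y_t-Bz_t=\hat A\bar x_t+(\Xi x_t-Bh_t+v_t)$. By Lemma 2.3, (A.4) and (A.8), the error after this pass is at most
$$\frac a4+C\sqrt\alpha\,\bar a\le\frac a2+\frac{\sqrt P}{4\epsilon}.$$

Initially $a\le2^{\ell-1}$. Both before and after the last pass, we therefore have $a\le1+\sqrt P/(2\epsilon)\le\sqrt P/\epsilon$. In the last pass, (A.8) gives $b\le\sqrt P/\epsilon$. Finally,
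$$\sigma_i\|D[i]-B[i]\|\le2\sigma_i\|\Xi[i]\|_F\le2\sqrt d\,b .\qquad∎$$

## B Appendix

**Proof of Theorem 3.1.** Apply Lemma 2.6 to every pair $t_0<t_1$, with $\eta$ equal to the weights held after round $t_0$ and with $\pi_t=\max(\rho,|x_t|_\eta)$. With probability at least $1-\zeta$, all the conclusions hold. We work on this event and prove by induction that, for every $i$,
$$\text{either }\ \eta_i=\epsilon\text{ and }F[i]=0,\qquad\text{or }\ \|D[i]-F[i]\|\le\frac{\eta_i}{\sqrt{2K}}.\tag{B.1}$$
This holds at the start.

*Decoding.* Assume (B.1). Split a block $2K$-sparse vector $z$ according to the two alternatives. Lemma 2.2 and Cauchy–Schwarz give
$$\|(D-F)z\|\le\sqrt2\,|z|_\eta\le\sqrt2\,\epsilon\|z\| .$$
In particular, $\|F\|^{(2K)}\le2\epsilon$. We have
$$\hat y_t-Fz=\hat AGx_t+(D-F)Gx_t+F(Gx_t-z)+v_t .$$
By Lemma 2.3, each repetition in step 1 turns an error $a$ into an error of at most $a/2+C(|x_t|_\eta+\nu)$. The initial error is at most $2$. Hence
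$$\|z_t-Gx_t\|\le C\pi_t,\qquad\big|\,|z_t|_\eta-|x_t|_\eta\big|\le C\epsilon\pi_t+\|G-I\|\,|x_t|_\eta\le\frac{\pi_t}4.\tag{B.2}$$
So $\hat\pi_t=\max(\rho,|z_t|_\eta)$ lies between $\frac34\pi_t$ and $\frac54\pi_t$.

In an accepted round, $\pi_t\le2\rho$. This gives the error bound in (i). The statement on supports follows from $\|G_ix_t[i]\|\ge\|x_t[i]\|/2$. We also get $\eta_i\|x_t[i]\|\le2\rho$. This proves (iii), since the weights never increase and (B.1) implies $\|D[i]-F[i]\|\le\eta_i$.

In a rejected round, (B.2) gives $|x_t|_\eta\ge\hat\pi_t/2$.

*Updating.* Consider a full buffer. The weights have been constant while it was filled, and $\pi_t/\hat\pi_t\in[1/2,2]$. So the family $(x_t/\hat\pi_t)$ is regular. Its total energy is at most $T/\rho^2$, and the rescaled noise has energy at most $T\nu^2/\rho^2\le P$. Thus Lemma 2.7 applies.

Let $\sigma_i$ refer to this family, and put $\hat\sigma_i^2=\sum_t\|z'_t[i]\|^2$. The first bound of Lemma 2.7 gives
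$$\tfrac12\eta_i\sigma_i-\sqrt P\le\eta_i\hat\sigma_i\le2\eta_i\sigma_i+\sqrt P\qquad\text{for all }i.$$
The $M$ rejected rounds give $\sum_i\eta_i^2\sigma_i^2\ge M/4$. The selected block therefore satisfies
$$\eta_i\sigma_i\ge\tfrac18\sqrt{M/N}-\sqrt P\ge7\sqrt{KdP}/\epsilon,\tag{B.3}$$
because $M\ge2^{12}NKdP/\epsilon^2$. By the second bound of Lemma 2.7,
$$\|D[i]-B[i]\|\le\frac{2\eta_i}{7\sqrt K}\le\frac{\eta_i/2}{\sqrt{2K}} .$$
So the update preserves (B.1), and the induction is complete.

*Counting.* We have $\sigma_i\le\sqrt T/\rho$. By (B.3), block $i$ can be selected only while $\eta_i\ge\rho/\sqrt T$. Each selection halves $\eta_i$, so there are at most
$$N\big(1+\log_2(\sqrt T/\rho)\big)\le CNL$$
updates. Every buffer, including the last one, contains at most $M$ rejected rounds. This proves (ii).

*Running time.* The algorithm makes polynomially many calls to BOMP and solves polynomially many convex programs of polynomial size. By (B.1) and Lemma 2.2, the matrix $D$ satisfies the norm constraints with a constant factor to spare, and all weights are at least $\min(\epsilon,\rho/(2\sqrt T))$.

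Take $B$ near $D$, $q_t$ near zero, $\omega_{tj}$ near $K/(2N)$, and $\gamma_i$ large. This gives a feasible ball within the subspace defined by $\hat A[i]^*B[i]=0$. Its inverse radius, the objective on it, and the size of the corresponding sublevel set are polynomial in $m$, $T$ and $1/\rho$. The ellipsoid method [9] therefore reaches additive accuracy $1$ in polynomially many operations. This proves (iv). ∎

**Proof of Theorem 3.3.** At stage $k$, the family is $(x_t/\eta^{(k)})$, and Lemma 2.6 applies with $\pi_t=\eta^{(k)}$. By homogeneity, (R1) and (R2) are the same statements for every $k$. If $2^k\ge\sqrt K$, then (R3) is automatic, since
$$\|\Xi z\|\le\sqrt K\,\eta^{(k)}\|z\|\le\epsilon\|z\|$$
for block $K$-sparse $z$. Thus at most $K$ uses of Lemma 2.6 give (R1)–(R3) for all $k$, with probability at least $1-\zeta$. The first condition in (3.2) gives (R4).

Suppose that $\|D[i]-F_k[i]\|\le\eta^{(k)}$ for all $i$, which is true for $k=0$. For large $C_0$, the second condition in (3.2) gives $\sigma_i\ge4\sqrt{dP}/(\epsilon\eta^{(k)})$. Lemma 2.7 then yields
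$$\|D[i]-F_{k+1}[i]\|\le\eta^{(k)}/2=\eta^{(k+1)} .$$
Its first bound, multiplied back by the scale $\eta^{(k)}$, gives the estimate for the signals. The theorem follows by induction. ∎

**Proof of Theorem 3.5.** (i) Form $\lfloor N/2\rfloor$ disjoint pairs $(i,j)$ of coordinates and use them cyclically, one pair in each round. The two coordinates are active independently with probability $\theta$. They have moduli $1/2$ and $\mu$, and independent random signs.

Toss a fair coin for each pair. On heads, let $A[i]=\hat A[i]$. On tails, let $A[i]=\hat A[i]+2\mu\hat A[j]$. All other columns of $A$ agree with those of $\hat A$. Then $\|E\|^{(2)}\le3\mu$.

Consider the observations $\pm(\hat A[i]/2+\mu\hat A[j])$. They arise from heads and the support $\{i,j\}$ with probability at least $\theta^2/4$. They arise from tails and the support $\{i\}$ with probability at least $\theta(1-\theta)/2\ge\theta^2/4$. In both cases the two signs are equally likely.

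A decoder with no other information about this coin therefore fails with probability at least $\theta^2/4$. This applies to an online decoder in the first $\lfloor N/2\rfloor$ rounds, and to a memoryless decoder in all rounds. Averaging over the coins gives the required $E$.

(ii) Let $\phi=\pi/(4k)$, and let $R$ rotate the first two coordinates by $\phi$. Let the $x_t$ be independent and uniform on the $4k$ real unit vectors in that plane whose angles are even multiples of $\phi$. Put $x'_t=Rx_t$. Both streams are isotropic, and their nonzero entries have modulus at least $\sin\phi\ge1/(2k)$.

The pairs $(\hat A,x_t)$ and $(\hat AR^{-1},x'_t)$ produce the same observations, and $\|\hat A-\hat AR^{-1}\|^{(2)}\le\sqrt2\,\phi\le2/k$. The vector $x'_t$ always has two nonzero entries, while $x_t$ has only one with probability $1/k$. The expected numbers of failures in the two cases therefore add up to at least $T/k$. ∎
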